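# Small Infeasible Subsystems and Sparse Benders' Cuts Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract** Fischetti, Salvagnin and Zanette select Benders' cuts by optimizing over the alternative polyhedron, as a heuristic for finding a minimal infeasible subsystem (MIS) of the slave with few rows. We determine how far this heuristic can be improved in the worst case. For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish infeasible systems of $m$ inequalities that have a MIS with at most $m^{\varepsilon}$ rows from those in which every MIS has more than $(1-\varepsilon)m$ rows. This holds with coefficients in $\{0,\pm1\}$ and at most three nonzeros per row. Unless P = NP, the trivial approximation factor $m$ therefore cannot be lowered to $m^{1-\varepsilon}$ in polynomial time.

We also prove the same gap for the number of nonzero coefficients of a violated cut in directed multicommodity network design with unit demands. It holds for feasibility cuts, and for optimality cuts at points that violate no feasibility cut. The reductions are deterministic and do not use the PCP theorem.

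**Keywords** Benders' Decomposition, Infeasible Subsystems, Network Design, Hardness of Approximation

## 1 Introduction

When the slave problem in Benders' decomposition [6] rejects a master solution, it usually has many ways of doing so. Each infeasible subsystem of the slave gives a cut, and one of them has to be chosen. Fischetti, Salvagnin and Zanette [15] proposed to look for a small subsystem. They replace its cardinality by a weighted sum of dual multipliers, and report substantial speedups on network design instances.

The weighted sum is only a surrogate for cardinality, which raises three questions:

i) *Can the surrogate be improved?* One might compute better weights, reweight repeatedly, or use a different polynomial-time method.

ii) *Does a very small subsystem help?* If one is known to exist, one would hope at least to discard a fixed fraction of the rows.

iii) *Does structure help?* The slaves tested in [15] include multicommodity flow problems, where only the capacity rows are penalized.

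We give negative worst-case answers to all three, assuming P ≠ NP. For instance, suppose a slave with $m$ rows is promised to have an infeasible subsystem with at most $m^{0.01}$ rows. No polynomial-time method can always find one with at most $0.99m$ rows. To our knowledge, NP-hardness of approximation was previously known only for factors of the form $m^{o(1)}$.

Section 2 recalls the selection criterion and the earlier work. In Section 3 we prove a gap theorem for monotone circuits, which is the core of the argument. We apply it to general slaves and to disjunctive cuts in Section 4, and to network design in Section 5. Section 6 lists what remains open.

## 2 The MIS selection criterion

We use the notation of [15]. The problem to be solved is

$$\min\{c^Tx+d^Ty:\ Ax\ge b,\ Tx+Qy\ge r,\ x\ge0\text{ integer},\ y\ge0\},\tag{1}$$

where $x$ has $n$ components and $Q$ has $m$ rows. In the master problem, a variable $\eta$ stands for $d^Ty$. A master solution $(x^*,\eta^*)$ must be cut off exactly when the system

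$$d^Ty\le\eta^*,\qquad Qy\ge r-Tx^*,\qquad y\ge0\tag{2}$$

is infeasible. By Farkas' lemma, this happens exactly when the *alternative polyhedron*

$$\{(\pi,\pi_0)\ge0:\ \pi^TQ\le\pi_0d^T,\ \ \pi^T(r-Tx^*)-\pi_0\eta^*=1\}\tag{3}$$

is nonempty. Each of its points gives a violated Benders' cut $\pi^T(r-Tx)\le\pi_0\eta$. We speak of a feasibility cut if $\pi_0=0$, and of an optimality cut otherwise.

A MIS is an infeasible set of rows all of whose proper subsets are feasible. The sign constraints in (2) are always kept and are not counted. Gleeson and Ryan [16] identified the MISs of a linear system with the vertices of its alternative polyhedron. Building on this, the criterion of [15] minimizes

$$\sum_{i=1}^m w_i\pi_i+w_0\pi_0\tag{4}$$

over (3). The recommended weights are $w_i=0$ on the *static* rows, namely those where $T$ vanishes, and $w_i=1$ on the other rows.

**Example** Let $T$ be the identity, $d=0$, $(x^*,\eta^*)=(0,0)$ and $w_0=1$. Take the rows $y_0\ge1$ and $-y_0\ge0$, together with $m-2\geq 2$ rows $y_{i+1}-y_i\ge1$ arranged in a cycle on further variables. Objective (4) has value 2 on the MIS formed by the first two rows, and value 1 on the cycle. The criterion thus returns $m-2$ rows where two suffice. □

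Other weights would repair this example. In fact good weights always exist: put weight zero on a smallest MIS and weight one elsewhere. The issue is whether anything comparable can be computed.

Amaldi, Pfetsch and Trotter [4], building on Amaldi and Kann [3], showed that a smallest MIS is NP-hard to approximate within any constant. They also ruled out the factor $2^{\log^{1-\varepsilon}m}$ unless NP has quasi-polynomial algorithms. The exact problem is already NP-hard for single-commodity flows [19]. Fischetti [14] recently developed a branch-and-cut method that computes lower bounds on the minimum cardinality for mixed-integer programs. Other selection criteria, based on facets or on depth, are studied in [7,11,18].

Stronger hardness results can be imported from the problem of satisfying a monotone formula or circuit with few true inputs [1], because such circuits can be written as linear systems. Dinur and Safra [13] proved NP-hardness for a factor $2^{\log^{1-o(1)}m}$. With the PCP of Dinur, Harsha and Kindler [12], the factor becomes $m^{1/(\log\log m)^{O(1)}}$; see Hirahara [17]. Polynomial factors are known under further hypotheses, such as the planted dense subgraph conjecture [8].

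The closest work in method is that of Umans [22]. He used dispersers to obtain polynomial gaps for circuits that compute a monotone function but may contain negations. We adopt his plan, which is to encode an assignment by a small set of inputs and let the circuit decode any set that is not too large. The translation into linear inequalities, however, does not allow negations. Our main step is to carry out the decoding without them.

## 3 A gap for monotone circuits

A *monotone circuit* is an acyclic digraph whose nodes are inputs and gates, and whose arcs are called wires. Each gate is an AND or an OR of one or two predecessors. One gate, with no leaving wire, is the output. The circuit *accepts* a set $I$ of inputs if the output is true when exactly the inputs in $I$ are true.

Fix an integer $k\ge2$. Let $\Phi$ be a 3-CNF formula with $\nu$ variables. By adding unused variables we may assume that $\nu\ge k^3$ and that there are at most $\nu$ clauses. Let $p$ be the power of two with $\nu^k\le p<2\nu^k$, and set

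$$q=p^k,\qquad \delta=k\nu/p .$$

Since $p\ge\nu^2$, we have $k\delta\le k^2/\nu\le1/k$. All finite fields below have characteristic two and size polynomial in $\nu$, so they can be constructed by exhaustive search. Logarithms are in base two.

For a binary word $z=z_1\cdots z_j$ and a field element $\alpha$, write $z(\alpha)=\sum_i z_i\alpha^{i-1}$. Two distinct words of the same length $j\le\nu$ have the same value for at most $\nu-1$ elements $\alpha$.

### 3.1 Encoding an assignment

We first need a small family of linear maps such that every large set of words is mapped almost onto the whole range by one of them. The construction combines two standard tools, block sources [9] and the powering hash function of [2].

Let $\mathbb F$ be the field with $p^2$ elements, and fix a surjective $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2^{\log p}$. For $\alpha,\beta\in\mathbb F$ put $h_{\alpha\beta}(z)=\lambda(\beta\, z(\alpha))$. Let $z\ne z'$ have the same length, at most $\nu$. When $z(\alpha)\neq z'(\alpha)$, multiplying their difference by a uniform $\beta$ gives a uniform field element. Hence, for uniform $\alpha$ and $\beta$,

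$$\Pr[h_{\alpha\beta}(z)=h_{\alpha\beta}(z')]\le\frac{\nu-1}{p^2}+\frac1p .\tag{5}$$

A *probe* $\varphi$ is given by positions $1\le i_1<\dots<i_k\le\nu$ and a pair $\alpha,\beta\in\mathbb F$. Its *length* is $i_k$. It splits a word of length $i_k$ into $k$ blocks ending at these positions, and applies $h_{\alpha\beta}$ to each block. Thus $\varphi$ is an $\mathbb F_2$-linear map into the set $\Omega=(\mathbb F_2^{\log p})^k$, which has $q$ elements. There are at most $\nu^kp^4\le p^5$ probes.

**Lemma 1** *Let $S\subseteq\{0,1\}^i$, with $i\le\nu$ and $|S|\ge q^3$. Then some probe $\varphi$ of length $i$ has $|\varphi(S)|\ge(1-\delta)q$.*

*Proof* Consider any set $S'$ of at least $p^2$ words of a common length $j\le\nu$. Call a word *heavy* if it is a prefix of at least $p^2$ members of $S'$. The empty word is heavy, and no word of length $j$ is. Charge each member of $S'$ to its longest heavy prefix. The members charged to a word $u$ extend a non-heavy word among $u0$ and $u1$, so there are fewer than $2p^2$ of them. Consequently at least $|S'|/(2\nu p^2)\ge|S'|/p^3$ heavy words have a common length, which is smaller than $j$.

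Apply this observation $k-1$ times, starting from $B_k=S$. We obtain sets $B_k,\dots,B_1$ of words of lengths $i=i_k>\dots>i_1\ge1$, with $|B_a|\ge p^{3a}$. Let $B_0$ consist of the empty word. For $a=1,\dots,k$, every word of $B_{a-1}$ has at least $p^2$ extensions in $B_a$.

Generate a random word $Z=Z^1\cdots Z^k\in S$ block by block, each time choosing uniformly among these extensions. Let $\varphi_{\alpha\beta}$ be the probe with positions $i_1,\dots,i_k$ and pair $\alpha,\beta$. For each fixed pair, the chain rule for the entropy $H$ gives

$$\log|\varphi_{\alpha\beta}(S)|\ \ge\ H(\varphi_{\alpha\beta}(Z))\ \ge\ \sum_{a=1}^kH\big(h_{\alpha\beta}(Z^a)\mid Z^1,\dots,Z^{a-1}\big).\tag{6}$$

Fix $a$ and the values of the first $a-1$ blocks. Let $\kappa_{\alpha\beta}$ be the probability that two independent choices of $Z^a$ have the same image under $h_{\alpha\beta}$. The entropy of this image is at least $-\log\kappa_{\alpha\beta}$. The two choices coincide with probability at most $1/p^2$, so by (5) the average of $\kappa_{\alpha\beta}$ over $\alpha,\beta$ is at most $(1+\nu/p)/p$.

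By convexity of $-\log$, each term of the sum in (6) has average at least $\log\big(p/(1+\nu/p)\big)$. Some pair therefore satisfies

$$|\varphi_{\alpha\beta}(S)|\ge q(1+\nu/p)^{-k}\ge(1-\delta)q.\qquad\square$$

### 3.2 Decoding without negations

Given $I\subseteq\Omega$, we say that a word $z$ of length $i\le\nu$ *survives* if

- $\varphi(z_1\cdots z_j)\in I$ for every $j\le i$ and every probe $\varphi$ of length $j$, and
- in case $i=\nu$, the assignment $z$ satisfies $\Phi$.

Let $S_i$ be the set of surviving words of length $i$. Lemma 1 gives

$$|I|<(1-\delta)q\quad\Longrightarrow\quad|S_i|<q^3\ \text{ for all } i.\tag{7}$$

An algorithm could then list the surviving words one letter at a time. A circuit of polynomial size cannot have a gate for every word, so we index its gates by the *fingerprint* $z(\alpha)$ instead. Collisions between fingerprints can cause a wrong acceptance, but never a wrong rejection. Taking the AND over all $\alpha$ removes the errors. Hashing was also used to avoid negations by Marx [20], in a parameterized setting.

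**Lemma 2** *For fixed $k$, one can construct in polynomial time a monotone circuit $\Gamma$ with input set $\Omega$ and at most $q^{21}$ nodes such that:*

*(a) if $\Phi$ is satisfiable, $\Gamma$ accepts a set of at most $p^5$ inputs;*

*(b) if $\Phi$ is unsatisfiable, every accepted set has at least $(1-\delta)q$ inputs.*

*Proof* We regard each probe and each clause as a *tester* $\tau$, which has a state $\tau(z)$ after reading a word $z$. For a probe, the state is its value on $z$, after $z$ is truncated or padded with zeros to the length of the probe. For a clause, the state is one bit, which tells whether $z$ already satisfies it. Each tester has at most $q$ states. If the $i$-th letter $\sigma$ is read in state $s$, the new state depends only on $i$, $s$ and $\sigma$; for probes this follows from linearity. We denote the new state by $\tau_i(s,\sigma)$.

Define the *guard* $\gamma(\tau,i,s)$ to be

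- the input $s\in\Omega$, if $\tau$ is a probe of length $i$;
- the constant $s\in\{0,1\}$, if $\tau$ is a clause and $i=\nu$;
- the constant 1, in all other cases.

A word $z\sigma$ of length $i$ survives if and only if $z$ survives and $\gamma(\tau,i,\tau(z\sigma))$ is true for every tester $\tau$.

Let $\mathbb K$ be the field with $q^7$ elements. For $\alpha,v\in\mathbb K$, let $R_\alpha(0,\tau,v,s)$ be the constant 1 if $v=0$ and $s$ is the initial state of $\tau$, and the constant 0 otherwise. For $i=1,\dots,\nu$ define

$$E_\alpha(i,v,\sigma)=\bigwedge_\tau\ \bigvee_s\ \Big(R_\alpha(i-1,\tau,v,s)\wedge\gamma\big(\tau,i,\tau_i(s,\sigma)\big)\Big),\tag{8}$$

$$R_\alpha(i,\tau,v',s')=\bigvee_{\substack{(v,s,\sigma):\ v+\sigma\alpha^{i-1}=v'\\ \tau_i(s,\sigma)=s'}}\Big(R_\alpha(i-1,\tau,v,s)\wedge E_\alpha(i,v,\sigma)\Big),\tag{9}$$

where an empty disjunction is 0. Finally, put

$$\Gamma_0=\bigwedge_{\alpha\in\mathbb K}\ \bigvee_{v,\sigma}E_\alpha(\nu,v,\sigma).$$

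*If $S_\nu\ne\emptyset$, then $\Gamma_0$ accepts $I$.* Take a word in $S_\nu$ and any $\alpha$. Let $z\sigma$ be its prefix of length $i$. By induction on $i$, both $E_\alpha(i,z(\alpha),\sigma)$ and all the $R_\alpha(i,\tau,(z\sigma)(\alpha),\tau(z\sigma))$ are true: in (8) and (9), use the term with $v=z(\alpha)$ and $s=\tau(z)$. The case $i=\nu$ gives the claim.

*If $|I|<(1-\delta)q$ and $\Gamma_0$ accepts $I$, then $S_\nu\neq\emptyset$.* By (7), fewer than $\nu^2q^6\le q^7$ elements $\alpha$ give the same fingerprint to two words in one of the sets $S_0,\dots,S_{\nu-1}$. Fix an $\alpha$ for which this does not happen. We prove by induction on $i$ that

$$R_\alpha(i,\tau,v,s)\text{ is true}\quad\Longrightarrow\quad\text{some }z\in S_i\text{ has }z(\alpha)=v\text{ and }\tau(z)=s.\tag{10}$$

This is clear for $i=0$. Assume it for $i-1$, and suppose that $E_\alpha(i,v,\sigma)$ is true. By (8), for each tester $\tau$ there is a word $z^\tau\in S_{i-1}$ with fingerprint $v$ such that $\gamma(\tau,i,\tau(z^\tau\sigma))$ is true. By the choice of $\alpha$, all the $z^\tau$ are the same word $z$. Hence $z\sigma\in S_i$.

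Now suppose the term $(v,s,\sigma)$ of (9) is true. The word of $S_{i-1}$ supplied by its first factor has fingerprint $v$, so it is this same $z$. Thus $z\sigma\in S_i$ has fingerprint $v'$ and state $s'$, which proves (10). Since $\Gamma_0$ accepts, some $E_\alpha(\nu,v,\sigma)$ is true, and the argument just given produces a word in $S_\nu$.

Let $\Gamma$ be the OR of $\Gamma_0$ and of the AND of all inputs. If $z$ satisfies $\Phi$, let $I$ consist of the values of all probes on the prefixes of $z$ of the corresponding lengths. Then $|I|\le p^5$ and $z$ survives, which proves (a). If $\Phi$ is unsatisfiable, $S_\nu$ is empty for every $I$, and the second claim proves (b).

It remains to check the form and size of $\Gamma$. There are at most $p^5+\nu\le q^3$ testers, so the number of tuples $(\alpha,i,\tau,v,s,\sigma)$ is at most $q^7\cdot q\cdot q^3\cdot q^7\cdot q\cdot q=q^{20}$. Writing all the formulas with binary gates takes at most $7q^{20}+2q\le q^{21}$ nodes. The circuit accepts $\Omega$. It rejects $\emptyset$ by the second claim, because at least one probe exists. Its output is therefore not constant, and the constants can be eliminated by propagation without adding nodes. □

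### 3.3 Accounting for the gates

Lemma 2 counts only inputs. In a slave problem, this amounts to treating all gate rows as static. To count every row, we need to certify acceptance with few nodes of any kind.

A *witness* of a monotone circuit is a set of nodes that contains the output, all predecessors of each of its AND gates, and at least one predecessor of each of its OR gates. The set of all nodes is a witness. So is the set of true nodes under any accepted set of inputs. We now use the familiar device of composing a circuit with itself; see, e.g., [1].

**Theorem 1** *For every fixed $k\ge2$, one can construct from $\Phi$ in polynomial time an integer $q\ge\max\{k,16\}$ and a monotone circuit $\Delta$, with $N=q^k$ inputs and at most $q^{21}N$ nodes, such that:*

*(a) if $\Phi$ is satisfiable, $\Delta$ has a witness with at most $q^{26}$ nodes;*

*(b) if $\Phi$ is unsatisfiable, every accepted set has at least $(1-1/k)N$ inputs.*

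*Proof* Arrange copies of $\Gamma$ in a $q$-ary tree with $k$ levels. Each input of a copy above the last level is identified with the output of the corresponding child. The output of $\Delta$ is that of the root, and its inputs are the $q^k$ inputs of the last level. There are at most $N$ copies, which gives the size bound.

In case (a), let $I$ be the set from Lemma 2(a). Take the nodes of the root that are true under $I$, do the same in the children indexed by $I$, and continue to the last level. The result is a witness. It uses at most $1+p^5+\dots+p^{5(k-1)}\le q^5$ copies, and hence at most $q^{26}$ nodes.

In case (b), every copy with a true output has at least $(1-\delta)q$ true inputs. An accepted set therefore has at least $(1-\delta)^kq^k\ge(1-1/k)N$ elements. □

The exponents 21 and 26 do not depend on $k$. This is what makes the final gap almost linear.

## 4 Benders' cuts and small infeasible subsystems

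From now on we fix $0<\varepsilon<1/2$, apply Theorem 1 with $k=\lceil50/\varepsilon\rceil$, and set $\ell=q^{24}$. Each input of $\Delta$ will be represented by $\ell$ rows or arcs. Every number $M$ with $\ell N\le M\le(1+1/q)\ell N$ satisfies

$$\ell q^{26}\le M^{\varepsilon}\qquad\text{and}\qquad\frac{(1-\varepsilon)M}{\ell}<\Big(1-\frac1k\Big)N.\tag{11}$$

The first inequality follows from $q^{50}\le q^{k\varepsilon}$, and the second from $\varepsilon>1/q+1/k$.

**Theorem 2** *For every fixed $0<\varepsilon<1/2$, given an infeasible system $Qy\ge r$ with $m$ rows, it is NP-hard to distinguish between the following cases:*

*(a) some subsystem with at most $m^\varepsilon$ rows has no real solution;*

*(b) every subsystem with at most $(1-\varepsilon)m$ rows has a 0-1 solution.*

*This holds even if $r$ is a 0-1 vector and $Q$ has entries in $\{0,\pm1\}$, with at most three nonzeros per row.*

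*Proof* Introduce a variable $y_g$ for each node $g$ of $\Delta$. The value 0 will stand for "true". For each input $j$, write a *chain* of $\ell$ rows

$$-y_{j,1}\ge0,\qquad y_{j,t-1}-y_{j,t}\ge0\quad(t=2,\dots,\ell),$$

where $y_{j,\ell}$ is the variable $y_j$. For each AND gate $g$, write the row $\sum_f y_f-y_g\ge0$, the sum being over its predecessors. For each OR gate $g$ and each of its predecessors $f$, write $y_f-y_g\ge0$. For the output $o$, write in addition $y_o\ge1$.

There are $\ell N$ chain rows and at most $3q^{21}N\le\ell N/q$ other rows, so (11) holds with $M=m$.

Let $W$ be a witness. Taken in topological order, the chains and gate rows of its nodes imply $y_g\le0$ for all $g\in W$. This contradicts $y_o\ge1$, so we have an infeasible subsystem with at most $\ell|W|$ rows. In particular, the whole system is always infeasible. If $\Phi$ is satisfiable, Theorem 1(a) and (11) give case (a).

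Now let $\Phi$ be unsatisfiable, and let $J$ be a set of at most $(1-\varepsilon)m$ rows. Let $I$ be the set of inputs whose whole chain lies in $J$. By (11) and Theorem 1(b), $\Delta$ rejects $I$.

Set $y_g=0$ on the nodes that are true under $I$, and $y_g=1$ on the others. This satisfies all gate rows and $y_o\ge1$. On the chain of an input in $I$, set all variables to zero. On any other chain, choose a row $t$ that is missing from $J$. Set the variables with index below $t$ to zero, and the remaining ones to one. All rows of $J$ are then satisfied, which is case (b). □

The statement is unaffected by adding $y\ge0$, or by requiring $y$ to be binary. The system is a slave of the form (2), with $T$ the identity, $d=0$ and $(x^*,\eta^*)=(0,0)$. This answers the first two questions of the introduction.

**Corollary 1** *Fix $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm finds an infeasible subsystem with at most $(1-\varepsilon)m$ rows in every slave that has one with at most $m^\varepsilon$ rows. Nor can a smallest MIS be approximated in polynomial time within the factor $m^{1-\varepsilon}$.*

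*Proof* The output of an algorithm of the first kind can be checked by linear programming, so it would distinguish the two cases of Theorem 2. For the second statement, apply the theorem with $\varepsilon/2$, and note that $m^{1-\varepsilon}m^{\varepsilon/2}\le(1-\varepsilon/2)m$ for large $m$. □

The corollary covers every polynomial-time choice of the weights in (4). It also covers polynomially many rounds of such reweighting, followed by greedy deletion of rows.

In [15], small infeasible subsystems are also used to interpret the normalization of Balas, Ceria and Cornuéjols [5] for disjunctive cuts. The same limit applies there. Say that a cut is *derived from* a set of rows if it is valid for the solutions of those rows on both sides of the disjunction.

**Corollary 2** *Fix $0<\varepsilon<1/2$. Given $m$ inequalities in variables $(y,\xi)$, a solution of them, and the disjunction $\xi\le0\ \vee\ \xi\ge1$, it is NP-hard to distinguish between two cases: a violated cut can be derived from at most $m^\varepsilon$ rows, or violated cuts exist but each needs more than $(1-\varepsilon)m$ rows.*

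*Proof* Take $Q$ and $r$ from Theorem 2. Consider the system $Qy+4\xi\mathbf 1\ge r$ and its solution $(0,1/2)$. If a set $J$ of rows of $Qy\ge r$ is infeasible, the violated cut $\xi\ge1$ is derived from $J$. If $J$ has a 0-1 solution $\bar y$, then $(\bar y,0)$ and $(-\bar y,1)$ satisfy the corresponding rows of the new system. Their midpoint is $(0,1/2)$, so no cut derived from $J$ is violated. □

There is little room to strengthen Theorem 2. If $m^\varepsilon$ is replaced by a constant, enumeration solves the problem. The following simple facts limit the other two parameters. The second uses the standard doubling of variables; see, e.g., [21].

**Proposition 1** *Consider an infeasible system of $m$ inequalities in free variables.*

*(i) If it has a MIS with at most $s<m$ rows, an infeasible subsystem with at most $m-\lfloor m/(s+1)\rfloor$ rows can be found in polynomial time.*

*(ii) If every row has one or two nonzeros, all equal to $\pm1$, a smallest MIS can be approximated within the factor 2 in polynomial time.*

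*Proof* For (i), split the rows into $s+1$ groups of nearly equal size, and try deleting each group. One of them misses the MIS.

For (ii), introduce a potential $u(a)$ for each signed variable $a=\pm y_j$. Replace a row $a+a'\ge\rho$ by $u(a)-u(-a')\ge\rho$ and $u(a')-u(-a)\ge\rho$. Replace a row $a\ge\rho$ by $u(a)-u(-a)\ge2\rho$. A set of rows is feasible exactly when its difference constraints are: use $u(\pm y_j)=\pm y_j$ in one direction and $y_j=(u(y_j)-u(-y_j))/2$ in the other.

A smallest infeasible set of difference constraints is a negative cycle with fewest arcs, which dynamic programming finds in polynomial time. It has at most twice as many arcs as a smallest MIS has rows. The rows from which it comes are infeasible, and can be reduced to a MIS. □

## 5 Sparse cuts in network design

We now turn to the multicommodity network design model used in [15], with unit demands and unit capacity modules. We are given a digraph with $n$ arcs and a set of commodities. Commodity $\kappa$ must send a unit flow $y^\kappa\ge0$ from its source to its sink. The flows share the integer capacities $x_a$ through the rows

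$$\sum_\kappa y^\kappa_a\le x_a\qquad\text{for every arc }a.\tag{12}$$

The flow conservation rows are static. Up to sign, the coefficient of $x_a$ in a Benders' cut is the multiplier of its row in (12). The number of penalized rows in the support is therefore the *density* of the cut, by which we mean its number of nonzero $x$-coefficients.

Call an inequality in $(x,\eta)$ *valid* if it holds whenever $x$ is integer and admits a routing of cost at most $\eta$.

**Theorem 3** *Fix $0<\varepsilon<1/2$. Given a network design instance with unit demands on a simple acyclic digraph, and a point $(x^*,0)$ with $x^*\in\{0,1\}^n$ for which (2) is infeasible, it is NP-hard to distinguish between the following cases:*

*(a) some violated Benders' cut has density at most $n^\varepsilon$;*

*(b) every violated valid inequality has density greater than $(1-\varepsilon)n$.*

*This holds when all routing costs are zero and the cut in (a) is a feasibility cut. It also holds when the routing costs are in $\{0,1\}$ and $x^*$ violates no feasibility cut.*

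*Proof* We begin with zero routing costs. There is one commodity for each node of $\Delta$ and one for each wire. Each commodity has its own source and sink. For each wire $e$ we create two arcs $a_e^-$ and $a_e^+$, called *links*, with end vertices of their own.

To create a *route* for a commodity through a list of links, we add new arcs that join its source, the links in order, and its sink. An empty list gives a single arc. The routes are as follows.

- A wire $e$ has a *main route* through $a_e^+$ and a *detour* through $a_e^-$.
- A node other than the output has a main route through the links $a_e^-$ of all its leaving wires. The output has no main route.
- An AND gate has one detour through $a_e^+$ for each entering wire $e$.
- An OR gate has a single detour, through the links $a_e^+$ of all its entering wires.

For each input, we add a complete bipartite digraph with $q^{12}$ new vertices on each side. Its $\ell$ arcs, directed from the first side to the second, are called *optional*. The source of the input is joined to every vertex of the first side, and every vertex of the second side is joined to its sink. The resulting paths are the detours of the input. We set $x_a^*=0$ on optional arcs and $x_a^*=1$ on all others.

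There are $\ell N$ optional arcs. The other arcs number at most nine per wire, one per node and $2q^{12}$ per input. Their total is at most $19q^{21}N+2q^{12}N\le\ell N/q$, so (11) holds with $M=n$.

We next check that no unintended paths exist. Sources have no entering arcs and sinks have no leaving arcs. After they are deleted, the weakly connected components are the bipartite digraphs and the interiors of the other routes of node commodities. Each such interior is a directed path, and the two links of a wire lie in different components. Hence the digraph is simple and acyclic, and the only paths from the source of a commodity to its sink are its listed routes. Every flow is thus a convex combination of these routes.

Let $W$ be a witness. Keep the capacity rows of the optional arcs of the inputs in $W$, and those of both links of every wire entering a gate in $W$. These are at most $\ell|W|$ rows. We claim that under these rows, at $x^*$, no node in $W$ sends flow on a detour.

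For an input this is clear, since its optional arcs have capacity zero. Proceed in topological order, and let $e=(f,g)$ be a wire with $f,g\in W$. By induction, $f$ sends its whole unit on its main route and saturates $a_e^-$. Commodity $e$ must then saturate $a_e^+$, so $g$ cannot use this link. By the definition of a witness, every detour of a gate $g\in W$ contains such a link. The claim follows.

The output belongs to $W$ and has only detours, so this subsystem is infeasible. By Farkas' lemma it gives a violated feasibility cut of density at most $\ell|W|$. In particular, (2) is always infeasible. If $\Phi$ is satisfiable, Theorem 1(a) and (11) give case (a).

Now let $\Phi$ be unsatisfiable, and let $F$ be any set of at most $(1-\varepsilon)n$ arcs. Let $I$ be the set of inputs whose optional arcs all lie in $F$. By (11) and Theorem 1(b), $\Delta$ rejects $I$. Define $\bar x_a=x_a^*$ for $a\in F$, and $\bar x_a=1$ otherwise. Evaluate $\Delta$ on $I$, and route the commodities as follows.

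- True nodes, and wires leaving true nodes, use their main routes.
- Wires leaving false nodes use their detours.
- A false input uses an optional arc outside $F$.
- A false gate uses a detour whose links all belong to wires from false predecessors. Such a detour exists for both kinds of gate.

The output is false, so it needs no main route. For a wire $e=(f,g)$, the link $a_e^-$ is used only by $f$ if $f$ is true, and only by $e$ otherwise. The link $a_e^+$ is used only by $e$ if $f$ is true, and at most by $g$ otherwise. Every other arc belongs to a single commodity. The routing therefore respects the capacities $\bar x$.

An inequality whose $x$-coefficients vanish outside $F$ takes the same value at $(x^*,0)$ and at $(\bar x,0)$. If it is valid, it is not violated. This is case (b).

For the second version, give the output a main route consisting of one arc, with routing cost 1 and $x^*_a=1$. This arc was included in the count above. All commodities can now use their main routes at $x^*$, so no feasibility cut is violated. The row $d^Ty\le0$ of (2) forbids the new arc. Adding this row to the subsystem of a witness makes it infeasible as before, and the resulting cut must have $\pi_0>0$. The routing constructed for $\bar x$ has cost zero, so case (b) is unchanged. □

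Two comments are in order. First, $\bar x$ is binary and agrees with $x^*$ on $F$. Case (b) therefore also covers binary designs, combinatorial Benders' cuts [10], and any valid logical condition on the master variables. Second, the point $x^*$ does arise in a run of the method. Regard it as an existing network, impose $x\ge x^*$ and $\eta\ge0$, and charge one unit per capacity module. Then $(x^*,0)$ is the unique optimum of the first master problem. The proof still applies, because $\bar x\ge x^*$.

## 6 Conclusions

The criterion of [15] aims at a small source of infeasibility. We have shown that, unless P = NP, no polynomial-time method can guarantee much more than the whole slave, even when a very small infeasible subsystem exists. The same holds for the density of cuts in directed multicommodity network design. The hardness theorem of [15] relies on the presence of violated feasibility cuts, whereas the difficulty found here persists without them.

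These are worst-case results. The degree of the reduction grows as $\varepsilon$ decreases, and nothing here conflicts with the speedups observed in practice. What follows is that a useful guarantee for MIS selection needs further assumptions on the slave. Our construction does not settle totally unimodular slaves, or network design with a fixed number of commodities.

## References

1. Alekhnovich, M., Buss, S., Moran, S., Pitassi, T.: Minimum propositional proof length is NP-hard to linearly approximate. Journal of Symbolic Logic **66**(1), 171–191 (2001)
2. Alon, N., Goldreich, O., Håstad, J., Peralta, R.: Simple constructions of almost k-wise independent random variables. Random Structures & Algorithms **3**(3), 289–304 (1992)
3. Amaldi, E., Kann, V.: On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. Theoretical Computer Science **209**, 237–260 (1998)
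4. Amaldi, E., Pfetsch, M.E., Trotter, L.E.: On the maximum feasible subsystem problem, IISs and IIS-hypergraphs. Mathematical Programming **95**(3), 533–554 (2003)
5. Balas, E., Ceria, S., Cornuéjols, G.: Mixed 0-1 programming by lift-and-project in a branch-and-cut framework. Management Science **42**, 1229–1246 (1996)
6. Benders, J.F.: Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik **4**, 238–252 (1962)
7. Brandenberg, R., Stursberg, P.: Cut selection for Benders decomposition. arXiv:1906.05583 (2019)
8. Charikar, M., Naamad, Y., Wirth, A.: On approximating target set selection. In: Proceedings of APPROX/RANDOM (2016)
9. Chor, B., Goldreich, O.: Unbiased bits from sources of weak randomness and probabilistic communication complexity. SIAM Journal on Computing **17**(2), 230–261 (1988)
10. Codato, G., Fischetti, M.: Combinatorial Benders' cuts for mixed-integer linear programming. Operations Research **54**(4) (2006)
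11. Conforti, M., Wolsey, L.A.: "Facet" separation with one linear program. Mathematical Programming **178**, 361–380 (2019)
12. Dinur, I., Harsha, P., Kindler, G.: Polynomially low error PCPs with polyloglog n queries via modular composition. In: Proceedings of STOC (2015)
13. Dinur, I., Safra, S.: On the hardness of approximating label-cover. Information Processing Letters **89**(5), 247–254 (2004)
14. Fischetti, M.: Lower bounds for minimum-cardinality infeasible subsystems in mixed-integer linear programs. arXiv:2611.39046 (2026)
15. Fischetti, M., Salvagnin, D., Zanette, A.: Minimal infeasible subsystems and Benders' cuts. Manuscript, revised September 2009. See also: A note on the selection of Benders' cuts. Mathematical Programming **124**, 175–182 (2010)
16. Gleeson, J., Ryan, J.: Identifying minimally infeasible subsystems of inequalities. ORSA Journal on Computing **2**(1), 61–63 (1990)
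17. Hirahara, S.: NP-hardness of learning programs and partial MCSP. In: Proceedings of FOCS (2022)
18. Hosseini, M., Turner, J.: Deepest cuts for Benders decomposition. arXiv:2110.08448 (2021)
19. Joormann, I., Orlin, J.B., Pfetsch, M.E.: A characterization of irreducible infeasible subsystems in flow networks. Networks **68**(2), 121–129 (2016)
20. Marx, D.: Completely inapproximable monotone and antimonotone parameterized problems. Journal of Computer and System Sciences **79**(1), 144–151 (2013)
21. Miné, A.: The octagon abstract domain. Higher-Order and Symbolic Computation **19**(1), 31–100 (2006)
22. Umans, C.: Hardness of approximating $\Sigma_2^p$ minimization problems. In: Proceedings of FOCS (1999)
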